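# Characterizing Markov Potential Games with Parametric Closed-Loop Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Markov potential game (MPG), a closed-loop Nash equilibrium can be found by solving one optimal control problem (OCP). Valcarcel Macua, Zazo and Zazo (2018) proposed conditions on the rewards for recognizing MPGs with continuous variables and parametric policies. Those conditions do not involve the dynamics, and in general they are neither sufficient nor necessary. Later exact conditions are stated on value functions or concern linear-quadratic games. We give an exact condition on the rewards for neural network policies of fixed size, coupled dynamics and any pattern of linear observations. The game is an MPG if and only if each reward is the sum of a common term, a shaping term, and a term that the agent can influence neither through the dynamics nor through the feedback of other agents. Necessity uses a nondegeneracy assumption, which we prove under Gaussian noise for all controllable linear systems and for generic nonlinear networks. The condition has an explicit test, which also produces the reward of the OCP. With Gaussian noise and full state feedback, we show that a potential at a single initial state already forces the rewards to coincide up to shaping. For fully actuated Gaussian systems, we characterize MPGs over every family of continuous policies.

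## 1 Introduction

A stochastic dynamic game consists of one control problem per agent, all sharing the same state. In the closed-loop setting, actions respond to the state. An agent that changes its policy therefore also changes what the others observe and what they do.

A *Markov potential game* (MPG) has one function of the joint policy that records the gain of every unilateral deviation, in the sense of Monderer and Shapley (1996). When this function is the return of a stage reward, an equilibrium can be found by solving a single optimal control problem (OCP). To use this reduction, one must be able to tell from the model whether it applies.

Valcarcel Macua et al. (2018) studied this question for continuous states and actions, coupled constraints, and parametric policies that may depend on part of the state. Their main theorem derives the reduction from symmetry conditions on the second derivatives of the rewards. Their second theorem states that a separability condition is necessary and sufficient. Leonardos et al. (2022) and Zhang et al. (2024) later showed that a potential structure in the stage rewards need not pass to the dynamic game. Section 3 shows that this affects both theorems.

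Valid sufficient conditions are known for teams and action-independent transitions (Leonardos et al., 2022; Fonseca-Morales, 2022), and for decoupled dynamics with local policies (Zhang et al., 2024; Guo and Zhang, 2023). Recent work continues to assume decoupled dynamics (Yan and Liu, 2026; Jordan and Kamgarpour, 2026), or bounds the error of an approximate potential (Li and Zhang, 2026).

The closest results on necessity are the following. Guo and Zhang (2023) characterize dynamic potential games by a decomposition of the *value functions*. They turn it into an exact condition on the costs for continuous-time linear-quadratic games under a rank condition. Hosseinirad et al. (2023) show that scalar two-agent linear-quadratic games with linear state feedback are potential only if the costs essentially coincide. We know of no earlier exact condition that covers continuous states, general rewards, coupled dynamics and partial observations.

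Two ingredients of our condition are classical. Shaping terms do not affect incentives (Ng et al., 1999; Lu et al., 2011). Neither do terms that an agent cannot influence, which is the idea behind the difference utilities of Wolpert and Tumer (2001). Our main result is the converse: for neural network policies, these are the only ways in which the rewards of an MPG can differ.

**Summary of contributions.** Theorem 1 gives a necessary and sufficient condition for a game to be an MPG, with a formula for the reward of the OCP. It also shows that a potential over one network of width linear in the state dimension extends to all randomized, history-dependent strategies. Corollary 1 gives the resulting equilibria under coupled constraints. Theorem 2 treats full state feedback, where a single initial distribution suffices and no genericity is needed. Theorem 3 treats arbitrary families of continuous policies in fully actuated systems. We apply the results to a medium access game and to the great fish war.

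## 2 Problem Setting

The agents are $k\in\mathcal N=\{1,\dots,N\}$, with $N\ge2$. The action set $\mathbb A_k$ is a closed convex subset of a Euclidean space with nonempty interior, and $\mathbb A=\prod_k\mathbb A_k$. The state $x=(x(m))_{m=1}^S\in\mathbb R^S$ evolves as
$$x_{i+1}=f(x_i,a_i,\theta_i),$$
where $f$ is Borel and the $\theta_i$ are i.i.d. We speak of the *Gaussian case* when $f=F(x,a)+\theta$, with $F$ continuous and $\theta$ a centered Gaussian vector with nonsingular covariance.

Agent $k$ has mean reward $r_k(x,a)$ and observes $C_kx$, where $C_k$ is a nonzero matrix. For example, $C_k$ may select some state components. A *policy* is a Borel map $\pi_k:\mathbb R^S\to\mathbb A_k$ that depends on $x$ only through $C_kx$. A *strategy* may also use past observations and private randomness. Each agent has a parametric family $\Omega_k=\{\pi_k(\cdot,w_k):w_k\in\mathbb W_k\}$ of policies, and $\Omega=\prod_k\Omega_k$. We identify $a\in\mathbb A$ with the constant profile that always plays $a$.

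For $\gamma\in(0,1)$ and a stage reward $u$, let
$$V_u^\pi(x)=\mathbb E^\pi\Big[\sum_{i\ge0}\gamma^iu(x_i,a_i)\,\Big|\,x_0=x\Big],\qquad V_k^\pi=V_{r_k}^\pi .$$
Fix a norm and $q\ge0$, and put $\omega(x)=(1+\|x\|)^q$. Let $\mathcal B$ denote the Borel functions of $x$, or of $(x,a)$, that are bounded in absolute value by a multiple of $\omega(x)$. Initial distributions $\nu$ are always taken with $\int\omega\,d\nu<\infty$, and $V(\nu)=\int V\,d\nu$. For a function $\psi\in\mathcal B$ of the state, define
$$P\psi(x,a)=\mathbb E\,\psi(f(x,a,\theta)),\qquad T\psi(x,a)=\psi(x)-\gamma P\psi(x,a).$$
We call $T\psi$ a *shaping term*.

Coupled constraints, such as $g(x_i,a_i)\le0$ almost surely, are represented by an arbitrary set $\mathcal F\subseteq\Omega$ of feasible profiles.

**Definition 1.** A profile $\pi\in\mathcal F$ is a parametric closed-loop $\varepsilon$-Nash equilibrium ($\varepsilon$-PCL-NE) at $\nu$ if $V_k^{(\pi_k',\pi_{-k})}(\nu)\le V_k^\pi(\nu)+\varepsilon$ for every $k$ and every $(\pi_k',\pi_{-k})\in\mathcal F$.

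We next describe what agent $k$ can influence, in the spirit of the precedence relation of Ho and Chu (1972). Starting from $L_k^0=\{0\}$, define
$$K_k^n=\{k\}\cup\{j: C_jL_k^n\ne\{0\}\}.$$
Write $(x,a)\sim_{k,n}(x',a')$ if $x-x'\in L_k^n$ and $a_j=a_j'$ for all $j\notin K_k^n$. Then set
$$L_k^{n+1}=L_k^n+\operatorname{span}\{f(x,a,\theta)-f(x',a',\theta):\ (x,a)\sim_{k,n}(x',a'),\ \theta\text{ arbitrary}\}.\tag{1}$$
Thus $L_k^n$ collects the state directions that agent $k$ can move in $n$ steps, and $K_k^n$ collects the agents that can react. The subspaces increase and each determines the next, so $L_k^{S+1}=L_k^S$.

A function of $(x,a)$ is *$(k,n)$-blind* if it is constant on the classes of $\sim_{k,n}$. It is *$k$-blind* if it is $(k,S)$-blind. A function of $x$ is *$L$-invariant* if translations by vectors of $L$ leave it unchanged.

We use the following assumptions.

**Assumption 1.** Each $r_k$ belongs to $\mathcal B$, and $\gamma P\omega(x,a)\le\beta\omega(x)$ for some $\beta<1$ and all $(x,a)$.

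**Assumption 2.** The rewards are continuous. The next state has a density $p(\cdot\mid x,a)$ that depends continuously on $(x,a)$ in $L^1(\omega(y)\,dy)$.

**Assumption 3.** Let $u$ be a row of $C_k$, and let $s:\mathbb R\to\mathbb A_k$ be constant on each of at most $2S+3$ intervals that partition $\mathbb R$, with singletons allowed. Then the *step policy* $x\mapsto s(u\cdot x)$ is a pointwise limit of a sequence in $\Omega_k$.

**Assumption 4.** Let $k\in\mathcal N$ and $0\le n<S$. If $\psi\in\mathcal B$ is $L_k^n$-invariant and $P\psi$ is $(k,n)$-blind, then $\psi(\cdot+v)=\psi$ almost everywhere, for each $v\in L_k^{n+1}$.

Assumption 1 holds for all bounded rewards, with $q=0$. For $q>0$, its second part holds after rescaling the norm if $\|f(x,a,\theta)\|\le\lambda\|x\|+h(\theta)$ with $\lambda\ge1$, $\gamma\lambda^q<1$ and $\mathbb E h^q<\infty$. The assumption gives $\gamma^i\mathbb E\,\omega(x_i)\le\beta^i\omega(x_0)$. Hence returns lie in $\mathcal B$, and telescoping gives, for every strategy profile,
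$$V_{T\psi}^\pi=\psi.\tag{2}$$

The density condition in Assumption 2 holds if $f=F+\theta$ with $F$ continuous and $\theta$ having a density with finite $q$-th moment. Assumption 3 concerns only the policy family. Assumption 4 does not involve the rewards or the family. It says that the influence recorded in (1) is visible in the transition law, like faithfulness in causal models (Spirtes et al., 1993). Propositions 1 and 2 verify these last two assumptions.

## 3 The Separability Approach to Closed-Loop MPGs

Theorem 1 of Valcarcel Macua et al. (2018) asks that the functions $r_k(x,\pi(x,w))$ satisfy
$$\nabla_{w_j}\nabla_xr_k=\nabla_{w_k}\nabla_xr_j,\qquad \nabla_x^2r_k=\nabla_x^2r_j,\qquad \nabla_{w_j}\nabla_{w_k}r_k=\nabla_{w_k}\nabla_{w_j}r_j .$$
It concludes that the game is an MPG and that the solution of an OCP is a PCL-NE. Their Theorem 2 uses the condition $r_k=J+\Theta_k$, where $\Theta_k$ involves neither the parameter nor the state components of agent $k$. The following continuous version of an example of Leonardos et al. (2022) shows that the dynamics cannot be left out.

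**Example 1.** Take two agents, states in $[0,1]^2$ and constant policies $a_k=w_k\in[0,1]$. Let the next state be $(s,1-s)$, where $s=(a_1-a_2)^2$.

If $r_k=x(k)$, all second derivatives vanish, and the rewards are separable with $J=x(1)+x(2)$. However, agent 1 maximizes $s$ and agent 2 minimizes it. Agent 1 gains by deviating when $w_1=w_2$, and agent 2 gains otherwise. There is no PCL-NE.

If instead $r_1=x(1)-\gamma s$ and $r_2=0$, the returns do not depend on the policies, so the game is an MPG. The rewards are not separable, because $r_1-r_2$ contains the product $a_1a_2$. $\triangle$

A correct condition must therefore follow the influence of each agent through the system, and it must allow shaping. We now show that these two changes give an exact condition.

## 4 Characterization of Closed-Loop Markov Potential Games

**Definition 2.** The game has a *potential at $\nu$* over $\Omega$ if there is $\Psi:\Omega\to\mathbb R$ with $V_k^\pi(\nu)-V_k^{\pi'}(\nu)=\Psi(\pi)-\Psi(\pi')$ whenever $\pi$ and $\pi'$ differ only for agent $k$. It is an *MPG over $\Omega$* if it has a potential at every initial state.

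This is the definition of Leonardos et al. (2022). It does not require the potential to be the return of a stage reward. That property will be a conclusion.

Fix any joint action $\bar a$, and define
$$\rho_k=r_k-TV_k^{\bar a},\qquad J^\star(x,a)=\sum_{k=1}^N\big[\rho_k(x,a_{\le k},\bar a_{>k})-\rho_k(x,a_{<k},\bar a_{\ge k})\big].\tag{3}$$
Here $\rho_k$ is the advantage function of agent $k$ at the constant profile $\bar a$. Our main result follows (proof in Appendix B).

**Theorem 1.** *Under Assumptions 1–4, the following are equivalent.*

*i) The game is an MPG over $\Omega$.*

*ii) For every $k$, the function $\rho_k-J^\star$ is $k$-blind.*

*iii) There are $J,\Theta_k,\psi_k\in\mathcal B$, with each $\Theta_k$ being $k$-blind, such that*
$$r_k(x,a)=J(x,a)+\Theta_k(x,a)+\psi_k(x)-\gamma P\psi_k(x,a)\qquad\text{for all }k,x,a.\tag{4}$$

*iv) For some $J\in\mathcal B$, the return $V_J$ is a potential over all strategies, at every initial state.*

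*The implications ii) ⇒ iii) ⇒ iv) ⇒ i) need only Assumption 1. One may take $J=J^\star$, and every $J$ in iii) is valid in iv).*

Condition ii) involves no unknown functions and no policy parameters. It requires only the recursion (1) and the evaluation of one constant profile. By iv), the answer is the same for all architectures that satisfy Assumption 3.

The theorem also covers games that are neither cooperative nor decoupled. Consider the Gaussian case with
$$F(x,a)=\big(x(1)+a_1,\ x(1)+x(2)+a_2\big),$$
where agent 1 observes $x(1)$ and agent 2 observes everything. The game is an MPG exactly when $r_2-r_1$ is a function of $(x(1),a_1)$ plus a shaping term. If agent 1 also observes $x(2)$, only the shaping term is allowed.

The reduction to an OCP now follows (proof in Appendix C). By a *network* we mean a logistic or ReLU network with input $C_kx$, unrestricted weights, and an affine output layer followed by projection onto $\mathbb A_k$.

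**Corollary 1.** *Let Assumption 1 and condition iii) hold.*

*a) For every $\mathcal F$, $\nu$ and $\varepsilon\ge0$, every $\varepsilon$-optimal solution of*
$$\underset{\pi\in\mathcal F}{\text{maximize}}\quad V_J^\pi(\nu)\tag{5}$$
*is an $\varepsilon$-PCL-NE at $\nu$.*

*b) Let Assumption 2 hold as well. Let $\pi^m$ be $\varepsilon_m$-optimal for (5) over all profiles of networks with one hidden layer of width $m$, where $\varepsilon_m\to0$. Then the supremum of the gains at $\nu$ from unilateral deviations from $\pi^m$ to arbitrary policies tends to zero.*

In applications, the initial distribution is often fixed, and a potential is needed only there. With full state feedback, this weaker requirement admits no further games (proof in Appendix D). A *two-cube policy* is constant on each of two disjoint closed axis-parallel cubes and on the complement of their union.

**Theorem 2.** *Consider the Gaussian case under Assumptions 1–2. For every $k$, suppose that $C_k=I$, that $F$ is not independent of $a_k$, and that every two-cube policy is a pointwise limit of a sequence in $\Omega_k$. Let $\nu$ be any initial distribution, possibly a point mass. The game has a potential at $\nu$ over $\Omega$ if and only if*
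$$r_k=r_1+T\psi_k\quad\text{for some }\psi_k\in\mathcal B,\qquad k\in\mathcal N.\tag{6}$$

This is a counterpart, for nonlinear games and network policies, of the linear-quadratic results of Hosseinirad et al. (2023) and Guo and Zhang (2023). It holds in every dimension and needs no rank condition or differentiability.

Smaller families can have other potentials. When each agent can move the state in all directions, we can describe these for any family (proof in Appendix E). Two policies in $\Omega_j$ *cross* if they take the same action at some state. They belong to the same *class* if a finite chain of crossings in $\Omega_j$ joins them.

**Theorem 3.** *Consider the Gaussian case under Assumptions 1–2, with arbitrary nonempty families $\Omega_k$ of continuous policies. Suppose that $\{F(x,\pi_k(x),\pi_{-k}(x)):\pi_k\in\Omega_k\}$ has nonempty interior for all $k$, $x$ and $\pi_{-k}\in\prod_{j\ne k}\Omega_j$. The game is an MPG over $\Omega$ if and only if there are functions $\psi_k^{\pi_{-k}}\in\mathcal B$, depending on each $\pi_j$ only through its class, such that*
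$$r_k(x,\pi(x))-T\psi_k^{\pi_{-k}}(x,\pi(x))\tag{7}$$
*is independent of $k$ for all $x$ and $\pi\in\Omega$.*

Suppose that each family contains the constant policies and, for any two actions, a policy that takes both. Projected affine policies are an example. Each family then has a single class, and the condition reduces to (6). At the other extreme, no two policies cross. This explains the potential of the great fish war (Appendix A).

It remains to verify the assumptions (proofs in Appendices F and G).

**Proposition 1.** *Assumption 3 holds for any fixed network architecture with at least one hidden layer, if each hidden layer has at least $2S+2$ logistic units or $4S+4$ ReLU units. The policy hypothesis of Theorem 2 holds if there are at least two hidden layers, each of width at least $4S$.*

A *dependence graph* gives each state component $m$ a set of parents among the state and action coordinates, including $x(m)$ itself. A map $F$ *respects* the graph if each $F_m$ depends only on the parents of $m$.

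**Proposition 2.** *For any observation matrices, Assumption 4 holds in each of the following cases.*

*a) The Gaussian case with $F=Ax+\sum_jB_ja_j$ and $\operatorname{rank}[A\ B_1\cdots B_N]=S$. This includes all jointly controllable linear systems.*

*b) $f=Ax+\sum_jB_ja_j+\theta$, where $A$ is invertible, $q=0$, and $\theta$ has a density whose Fourier transform has no zero.*

*c) The Gaussian case with a generic smooth $F$ that respects a given dependence graph. Precisely, fix $(x^\circ,a^\circ)$ with $a^\circ$ interior to $\mathbb A$. There is a nonzero polynomial in the Taylor coefficients of such maps at this point, up to order $S$, such that Assumption 4 holds whenever the polynomial does not vanish.*

The next example shows that Assumption 4 cannot be removed from Theorem 1, nor the rank condition from case a).

**Example 2.** Let $S=N=2$, $\mathbb A_k=[-1,1]$ and $f=(a_1,0)+\theta$, with $\theta$ standard Gaussian. Both agents observe $x(1)$, and $r_1=x(2)a_2$, $r_2=0$. After time zero, $x(2)$ is centered and independent of $x(1)$. Hence $V_1^\pi(x)=x(2)\pi_2(x)$, and the zero function is a potential. For $\bar a=0$ we get $\rho_1-J^\star=x(2)a_2$. This is not $1$-blind, because $2\in K_1^1$. $\triangle$

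## 5 Example: Medium Access Control

We apply Theorem 1 to a linear Gaussian version of the medium access game of Valcarcel Macua et al. (2018). User $k$ transmits with power $a_k\in[0,P_{\max}]$, and its energy balance follows $x_{i+1}(k)=x_i(k)-a_{k,i}+\theta_i(k)$. With channel gains $h_k>0$, its reward is
$$r_k=\log\Big(1+\frac{h_ka_k}{1+\sum_{j\ne k}h_ja_j}\Big)+\alpha x(k).$$
The policies are networks as in Proposition 1. Assumptions 1–4 hold with $q=1$.

For $\bar a=0$ we have $V_k^{\bar a}=\alpha x(k)/(1-\gamma)$. With $\eta=\alpha\gamma/(1-\gamma)$, formula (3) gives
$$J^\star=\log\Big(1+\sum_jh_ja_j\Big)-\eta\sum_ja_j,\qquad \rho_k-J^\star=\eta\sum_{j\ne k}a_j-\log\Big(1+\sum_{j\ne k}h_ja_j\Big).$$
The second function is independent of $x$ and $a_k$, and it depends on every other action. It is therefore $k$-blind exactly when $K_k^S=\{k\}$. By (1), this means $C_je_k=0$ for all $j\ne k$, where $e_k$ is the $k$-th basis vector.

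So the game is an MPG *if and only if no user's observation involves another user's energy*. In that case, $J^\star$ agrees up to shaping with the potential used in the earlier paper. A single observation link between two users rules out every exact potential.

## 6 Conclusions

For network policies and nondegenerate dynamics, we have determined exactly which rewards define an MPG, and we have given the reward of the associated OCP. The answer depends on the dynamics and on who observes what, but not on the size of the network beyond a small threshold.

Our necessity results require transition densities, and they do not cover linear policies in underactuated systems. The OCP (5) may be nonconvex and its supremum need not be attained. We make no claim about the cost of solving it.

## A Example: The "Great Fish War" Game

Consider the game of Levhari and Mirman (1980) with lognormal growth shocks. Let $x$ be the logarithm of the stock. Let $a_k\in[\delta,(1-\delta)/N]$ be the fraction caught by country $k$, for a small $\delta>0$. With $0<\alpha<1$,
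$$F(x,a)=\alpha x+\alpha\log\Big(1-\sum_ja_j\Big),\qquad r_k=x+\log a_k.$$
The linear policies used by Valcarcel Macua et al. (2018) are the constant policies in these coordinates. The Bellman equation gives
$$V_k^a(x)=\frac{x}{1-\alpha\gamma}+\frac1{1-\gamma}\Big[\log a_k+\frac{\alpha\gamma}{1-\alpha\gamma}\log\Big(1-\sum_ja_j\Big)\Big].$$
Distinct constant policies never cross. The condition of Theorem 3 holds with $\psi_k^{a_{-k}}=-\sum_{j\ne k}\log a_j/(1-\gamma)$, so the game is an MPG over this family.

On the other hand, $V_1^a-V_2^a$ depends on $a$, so (6) fails by (2). By Theorem 3, the game is not an MPG over projected affine functions of $x$. By Theorem 2, it has no potential at any initial distribution over networks with two hidden layers of width at least four. Enlarging the policy family can thus destroy the potential.

## B Proof of Theorem 1

**Sufficiency.** If ii) holds, then (4) holds with $J=J^\star$, $\Theta_k=\rho_k-J^\star$ and $\psi_k=V_k^{\bar a}$.

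Assume iii). Take two strategy profiles that differ only for agent $k$, and run them with the same initial state, noise and private randomness. Suppose that their states differ by elements of $L_k^S$ up to time $i$. Each agent outside $K_k^S$ has then seen the same observations in both runs, so $(x_i,a_i)\sim_{k,S}(x_i',a_i')$. By (1), $x_{i+1}-x_{i+1}'\in L_k^{S+1}=L_k^S$.

By induction, $\Theta_k$ takes the same values in both runs. Together with (2), this shows that $V_k$ and $V_J$ change by the same amount, which is iv). Clearly iv) implies i).

**Necessity.** We will modify policies on hyperplanes and thin slabs. Such a modification sets the action at a chosen state freely, while its effect on continuation values vanishes. The following lemma makes this precise.

**Lemma 1.** *Let Assumptions 1–2 hold. If policy profiles $\pi^\ell$ converge to $\pi$ pointwise on a set $Z$ with Lebesgue-null complement, then $V_k^{\pi^\ell}\to V_k^\pi$ on $Z$. All these returns are bounded by one multiple of $\omega$.*

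*Proof.* By Assumption 1, the $t$-step returns $V_{k,t}^\pi$ are bounded by $c\omega$ and differ from $V_k^\pi$ by at most $c\beta^t\omega$, with $c$ independent of $\pi$ and $t$. It suffices to prove convergence for each $t$. We use induction and
$$V_{k,t+1}^{\pi^\ell}(x)=r_k(x,\pi^\ell(x))+\gamma\int V_{k,t}^{\pi^\ell}(y)\,p(y\mid x,\pi^\ell(x))\,dy.$$
For $x\in Z$, Assumption 2 lets us replace $\pi^\ell(x)$ by $\pi(x)$ with a vanishing error. Dominated convergence completes the step. ∎

Now assume i).

*Step 1: extending the potential.* For any two policy profiles, define the Monderer–Shapley path sum
$$\Phi(\pi;\bar\pi)=\sum_{j=1}^N\Big[V_j^{(\pi_{\le j},\bar\pi_{>j})}-V_j^{(\pi_{<j},\bar\pi_{\ge j})}\Big]\in\mathcal B.\tag{8}$$
On $\Omega$, this sum telescopes to the difference of the potential at $\pi$ and $\bar\pi$. Hence, if $\bar\pi,\pi,\pi'\in\Omega$ and $\pi,\pi'$ differ only for agent $j$,
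$$\Phi(\pi;\bar\pi)-\Phi(\pi';\bar\pi)=V_j^\pi-V_j^{\pi'}.\tag{9}$$
Both sides are finite sums of returns. By Lemma 1, (9) also holds, at every state, for profiles of the step policies in Assumption 3. Put $\Phi^\pi=\Phi(\pi;\bar a)$, so that $\Phi^{\bar a}=0$.

*Step 2: a stage reward.* Define $J(x,a)=T\Phi^a(x,a)$. Returns of constant profiles are continuous, by the Bellman equation and Assumption 2. So $J(x,a)$ and $\rho_k(x,a)$ are continuous in $x$.

Let $\pi$ be a profile of step policies, fix $x$, and put $a=\pi(x)$. Move from $\pi$ to the constant profile $a$, changing one agent at a time. Every intermediate profile plays $a$ at $x$. If consecutive profiles $\pi',\pi''$ differ for agent $j$, then (9) and the Bellman equation give
$$T(\Phi^{\pi'}-\Phi^{\pi''})(x,a)=T(V_j^{\pi'}-V_j^{\pi''})(x,a)=r_j(x,a)-r_j(x,a)=0.$$
Therefore
$$T\Phi^\pi(x,\pi(x))=J(x,\pi(x)).\tag{10}$$

*Step 3: $\rho_k-J$ is $k$-blind.* Fix $k$, and write $L^n=L_k^n$ and $K^n=K_k^n$. For each $j$, choose a nonzero row $u_j$ of $C_j$. If $C_j$ is nonzero on some $L^n$, choose a row that is nonzero on the first such subspace. Then, for every $n$, the row $u_j$ vanishes on $L^n$ exactly when $C_j$ does.

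Let $\Sigma_m$ be the set of profiles $\pi_j(x)=s_j(u_j\cdot x)$ in which each $s_j$ has at most $m$ pieces. Overwriting each $s_j$ by a constant on an interval or a point maps $\Sigma_m$ into $\Sigma_{m+2}$. For $\pi\in\Sigma_{2S+3}$, define
$$U^\pi=V_k^\pi-V_k^{\bar a}-\Phi^\pi,\qquad Q^\pi=\rho_k-J+\gamma PU^\pi .$$
These functions have four properties.

- (P1) $U^\pi$ does not depend on $\pi_k$, by (9). Also $U^{\bar a}=0$, so $Q^{\bar a}=\rho_k-J$.
- (P2) $U^\pi(x)=Q^\pi(x,\pi(x))$, by (10) and the Bellman equation.
- (P3) $Q^\pi(x,a)$ is continuous in $x$, by Step 2 and Assumption 2.
- (P4) If $\pi^\ell\to\pi$ almost everywhere, then $Q^{\pi^\ell}\to Q^\pi$ at every $(x,a)$, by Lemma 1 and dominated convergence. In particular, profiles that agree almost everywhere have the same $Q$.

We prove the following claim by induction on $n=0,\dots,S$:
$$Q^\pi\text{ is }(k,n)\text{-blind for every }\pi\in\Sigma_{2(S-n)+1}.\tag{11}$$

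*Base case.* Take $\pi\in\Sigma_{2S+1}$ and any $(x,a)$. Obtain $\pi'\in\Sigma_{2S+3}$ by overwriting each $s_j$ with $a_j$ at the single point $u_j\cdot x$. Then $\pi'=\pi$ outside finitely many hyperplanes. By (P4) and (P2),
$$Q^\pi(x,a)=Q^{\pi'}(x,a)=U^{\pi'}(x).$$
By (P1), the right side does not depend on $a_k$. This is (11) for $n=0$.

*Inductive step.* Assume (11) for some $n<S$, and take $\pi\in\Sigma_{2(S-n)+1}$. Then $\gamma PU^\pi=Q^\pi-Q^{\bar a}$ is $(k,n)$-blind. The policies of agents outside $K^n$ are $L^n$-invariant, so (P2) shows that $U^\pi$ is $L^n$-invariant. Assumption 4 gives
$$U^\pi(\cdot+v)=U^\pi\ \text{ a.e.},\qquad v\in L^{n+1},\quad \pi\in\Sigma_{2(S-n)+1}.\tag{12}$$

Now take $\pi\in\Sigma_{2(S-n)-1}$ and $(x,a)\sim_{k,n+1}(x',a')$. Let $O=\{j:C_jL^{n+1}\ne\{0\}\}$. Since $Q^\pi$ does not depend on $a_k$, we may assume $a_k=a_k'$. Then $a_j=a_j'$ for all $j\notin O$.

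Choose $z\in x+L^{n+1}$ such that, for each $j\in O$, the number $u_j\cdot z$ differs from $u_j\cdot x$, from $u_j\cdot x'$ and from all endpoints of the pieces of $s_j$. This is possible because only finitely many proper affine subspaces are excluded. Put $b_j=\pi_j(z)$ for $j\in O$, and $b_j=a_j$ for $j\notin O$.

Obtain $\pi^\epsilon\in\Sigma_{2(S-n)+1}$ by overwriting each $s_j$ with $a_j$ on $(u_j\cdot x-\epsilon,\ u_j\cdot x+\epsilon)$. This profile plays $a$ near $x$. For small $\epsilon$, it plays $b$ near $z$. Indeed, $u_j\cdot z=u_j\cdot x$ for $j\notin O$. For $j\in O$, the function $s_j$ is unchanged and constant near $u_j\cdot z$.

By (P2) and (P3), $U^{\pi^\epsilon}$ is continuous near $x$ and near $z$. The identity (12) with $v=z-x$ therefore holds at the point $x$, and it reads
$$Q^{\pi^\epsilon}(x,a)=Q^{\pi^\epsilon}(z,b).$$
As $\epsilon\to0$, we have $\pi^\epsilon\to\pi$ almost everywhere. By (P4), $Q^\pi(x,a)=Q^\pi(z,b)$.

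The same argument applies to $(x',a')$ with the same $z$ and $b$. Hence $Q^\pi(x,a)=Q^\pi(x',a')$, which completes the induction. Taking $n=S$ and $\pi=\bar a$ in (11) shows that $\rho_k-J$ is $k$-blind.

*Step 4: identifying $J$.* The definition of $J$ does not involve $k$, so Step 3 applies to all agents with the same $J$. In particular, $\rho_k-J$ does not depend on $a_k$. We may thus replace $\rho_k$ by $J$ in each term of the sum in (3). The sum telescopes to
$$J^\star(x,a)=J(x,a)-J(x,\bar a)=J(x,a),$$
since $\Phi^{\bar a}=0$. This proves ii). ∎

## C Proof of Corollary 1

By Theorem 1, the gain from a unilateral deviation equals the change in $V_J(\nu)$. This proves a). In b), it bounds the gain by $\sup_\pi V_J^\pi(\nu)-V_J^{\pi^m}(\nu)$, where the supremum is over all policy profiles. The network families increase with $m$, so it suffices to approximate each $V_J^\pi(\nu)$ by returns of networks.

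For any finite Borel measure, networks with one hidden layer and a squashing activation approximate every Borel function in measure (Hornik et al., 1989). This covers ReLU networks, since $[t]_+-[t-1]_+$ is a squashing function. Apply it to the image under $C_k$ of the sum of $\nu$ and a nondegenerate Gaussian measure. After projecting onto $\mathbb A_k$ and passing to subsequences, we obtain network profiles $\pi^\ell$ that converge to $\pi$ both $\nu$-almost everywhere and Lebesgue-almost everywhere.

Since $V_J$ is a potential, $V_J^{\pi^\ell}-V_J^\pi$ equals the path sum $\Phi(\pi^\ell;\pi)$ in (8). Its integral against $\nu$ tends to zero, by Lemma 1 and dominated convergence. ∎

## D Proof of Theorem 2

If (6) holds, then $V_1$ is a potential, by (2). Conversely, suppose that there is a potential at $\nu$. Fix $j\ne k$ and put $u=r_j-r_k$. The mixed differences of $V_j(\nu)$ and $V_k(\nu)$ in the policies of agents $j$ and $k$ both equal that of the potential. Thus, with the other policies fixed,
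$$V_u^{(\pi_j,\pi_k)}(\nu)-V_u^{(\pi_j',\pi_k)}(\nu)\quad\text{does not depend on }\pi_k.\tag{13}$$
By Lemma 1 and dominated convergence, this also holds for two-cube policies.

*Step 1: occupation measures.* Let $\varphi$ be the noise density. For a profile $\pi$, let $P^\pi$ be its transition kernel, $G^\pi=\sum_i\gamma^i(P^\pi)^i$ and $\mu^\pi=\nu G^\pi$. Starting from $x_0=z+\theta$, the discounted occupation measure has density
$$\kappa^\pi(z,y)=\sum_{i\ge0}\gamma^i\,\mathbb E\,\varphi(y-Z_i),\qquad Z_0=z,\quad Z_{i+1}=F(x_i,\pi(x_i)).$$
Fix $c\in\mathbb A$ and write $\kappa=\kappa^c$. This function is positive, bounded and jointly continuous. It is real analytic in $y$, being the Gaussian convolution of a finite measure.

Call $x$ *regular* if the $\nu$-mass of the cube of side $\epsilon$ centered at $x$, divided by $\epsilon^S$, has a finite limit $m_0(x)$ as $\epsilon\to0$. By the differentiation theorem for measures, Lebesgue-almost every point is regular. For regular $x$, put
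$$m(x)=m_0(x)+\gamma\int\kappa(F(x',c),x)\,\nu(dx')>0.$$

Let $E$ and $E'$ be the closed cubes of side $\epsilon$ centered at distinct regular points $x$ and $y$. For small $\epsilon$, let $[a,b]$ be the profile that plays $a$ on $E$, $b$ on $E'$ and $c$ elsewhere.

The chain that defines $\kappa$ lies in $E\cup E'$ at any given time with probability at most $2\epsilon^S\|\varphi\|_\infty$. Coupling until the first visit gives $\sup|\kappa^{[a,b]}-\kappa|=O(\epsilon^S)$. Also $\nu(E\cup E')\to0$. The measure $\mu^\pi-\nu$ has density $\gamma\int\kappa^\pi(F(x',\pi(x')),\cdot)\,\nu(dx')$, so
$$\epsilon^{-S}\mu^{[a,b]}(E)\to m(x),\qquad \epsilon^{-S}\mu^{[a,b]}(E')\to m(y).\tag{14}$$

*Step 2: the interaction of the two cubes.* Let $\rho=u-TV_u^c$. It is continuous, and $\rho(\cdot,c)=0$. Equation (2) gives the performance difference formula (Kakade and Langford, 2002)
$$R(a,b):=V_u^{[a,b]}(\nu)-V_u^c(\nu)=\int_E\rho(\cdot,a)\,d\mu^{[a,b]}+\int_{E'}\rho(\cdot,b)\,d\mu^{[a,b]}.$$
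Consequently,
$$R(a,b)-R(a,c)-R(c,b)=\int_E\rho(\cdot,a)\,d(\mu^{[a,b]}-\mu^{[a,c]})+\int_{E'}\rho(\cdot,b)\,d(\mu^{[a,b]}-\mu^{[c,b]}).\tag{15}$$

The resolvent identity reads $\mu^\pi-\mu^{\pi'}=\gamma\mu^\pi(P^\pi-P^{\pi'})G^{\pi'}$. It shows that $\mu^{[a,b]}-\mu^{[c,b]}$ has density
$$\gamma\int_E\big[\kappa^{[c,b]}(F(x',a),\cdot)-\kappa^{[c,b]}(F(x',c),\cdot)\big]\,\mu^{[a,b]}(dx').$$
A symmetric formula holds for the other difference. Divide (15) by $\gamma\epsilon^{2S}$. By (14) and continuity, the result converges to
$$\begin{aligned}I(a,b)={}&m(y)\rho(x,a)\big[\kappa(F(y,b),x)-\kappa(F(y,c),x)\big]\\&+m(x)\rho(y,b)\big[\kappa(F(x,a),y)-\kappa(F(x,c),y)\big].\end{aligned}\tag{16}$$

*Step 3: separating the two terms.* The map $F$ is continuous and depends on $a_k$, and $\mathbb A_k$ is convex. So there are $x$ and joint actions $a^1,a^2,a^3$, differing only for agent $k$, such that the points $z_l=F(x,a^l)$ are distinct. By continuity, we may take $x$ regular.

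Let $b$ differ from $c$ only for agent $j$. By (13), $R(a^l,b)-R(a^l,c)$ does not depend on $l$. Hence $I(a^l,b)$ does not depend on $l$ either. Choose $\lambda\in\mathbb R^3\setminus\{0\}$ with
$$\sum_l\lambda_l=0,\qquad \sum_l\lambda_l\rho(x,a^l)=0.$$
Then (16) and $m(x)>0$ give
$$\rho(y,b)\sum_l\lambda_l\kappa(z_l,y)=0\qquad\text{for almost every }y.$$

The sum is an analytic function of $y$. It is the density of $\sigma G^c$, where $\sigma$ has density $\sum_l\lambda_l\varphi(\cdot-z_l)$. Distinct translates of $\varphi$ are linearly independent, so $\sigma\ne0$. Since $\sigma G^c(I-\gamma P^c)=\sigma$, the sum is not identically zero, and its zero set is therefore null. Thus $\rho(\cdot,b)=0$ almost everywhere, and everywhere by continuity. By (2), $V_u^b=V_u^c$.

*Step 4: conclusion.* The choices of $j\ne k$, $c$ and $b_j$ were arbitrary. So $V_j^a-V_k^a$ does not depend on $a_j$, for all $j$ and $k$. For any agent $l$,
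$$V_k^a-V_1^a=(V_l^a-V_1^a)-(V_l^a-V_k^a),$$
and the right side does not depend on $a_l$. Hence $\psi_k=V_k^a-V_1^a$ is the same function for all $a$. The Bellman equation of the constant profile $a$ gives $r_k(x,a)-r_1(x,a)=T\psi_k(x,a)$. ∎

## E Proof of Theorem 3

Write $H\psi(y)=\mathbb E\,\psi(y+\theta)$, so that $P\psi=(H\psi)\circ F$. For Gaussian noise and $\psi\in\mathcal B$, the function $H\psi$ is a positive analytic factor times the two-sided Laplace transform of $\psi\varphi$, after an invertible linear change of variable. Hence $H\psi$ is real analytic, and $H\psi=0$ implies $\psi=0$ almost everywhere.

If (7) is independent of $k$, then so is $V_k^\pi-\psi_k^{\pi_{-k}}$, by (2). This common function is a potential.

Conversely, let the game be an MPG. Fix $\bar\pi\in\Omega$, and let $\Phi^\pi=\Phi(\pi;\bar\pi)$ be the potential (8). The function $\psi_k^{\pi_{-k}}=V_k^\pi-\Phi^\pi\in\mathcal B$ does not depend on $\pi_k$. It is continuous, because returns of continuous policies are continuous under Assumption 2. With this choice, (7) equals $T\Phi^\pi(x,\pi(x))$ for all $k$.

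It remains to show that $\psi_k$ is unchanged when $\pi_j$, with $j\ne k$, is replaced by a policy $\pi_j'$ that agrees with it at some state $x$. Let $\pi'$ be the new profile and $D=\psi_k^{\pi_{-k}}-\psi_k^{\pi'_{-k}}$. For every choice of $\pi_k$,
$$D=(V_k^\pi-V_k^{\pi'})-(V_j^\pi-V_j^{\pi'}).$$
Since $\pi(x)=\pi'(x)$, the Bellman equations at $x$ give
$$D(x)=\gamma\,HD\big(F(x,\pi_k(x),\pi_{-k}(x))\big)\qquad\text{for all }\pi_k\in\Omega_k.$$
Thus $HD$ is constant on an open set, and hence everywhere. So $D$ equals a constant $d$ almost everywhere, and everywhere by continuity. The last equation becomes $d=\gamma d$, which gives $D=0$. ∎

## F Proof of Proposition 1

A function with at most $2S+3$ pieces is a constant plus a linear combination of at most $2S+2$ indicators of the form $\mathbf 1\{\tau\ge t\}$ or $\mathbf 1\{\tau>t\}$. Let $\sigma$ be the logistic function or the ramp $\sigma(z)=[z]_+-[z-1]_+$. As $\ell\to\infty$, the functions $\sigma(\ell^2(\tau-t)\pm\ell)$ converge pointwise to these two indicators. Each uses one logistic unit or two ReLU units.

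Further ReLU layers can copy nonnegative inputs. Further logistic layers preserve limits in $\{0,1\}$ through $z\mapsto\sigma(\ell(z-\frac12))$. The final projection is continuous and fixes $\mathbb A_k$. This proves Assumption 3.

For two-cube policies, it suffices to approximate the indicator of a closed cube with $2S$ units in the first layer and one in the second. With logistic units, approximate the indicators of the $2S$ defining half-spaces, and apply $\sigma(\ell(z-2S+\frac12))$ to their sum $z$. With ReLU units, use $[1-\ell d(x)]_+$, where the 1-norm distance $d(x)$ to the cube is a sum of $2S$ ReLU units. ∎

## G Proof of Proposition 2

The operator $H$ of Appendix E commutes with translations. In all three cases it is injective on $\mathcal B$ modulo null functions. In case b), this follows from the theorem of Wiener (1932): the translates of an integrable function whose Fourier transform has no zero span a dense subspace of $L^1$.

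Fix $k$ and omit it from $L_k^n$ and $K_k^n$. Let $\psi$ satisfy the hypotheses of Assumption 4, and put $g=H\psi$. Then
$$g\text{ is }L^n\text{-invariant},\qquad g\circ F\text{ is }(k,n)\text{-blind},\tag{17}$$
where $F=f-\theta$. By injectivity, it suffices to show that $g$ is $L^{n+1}$-invariant.

*Cases a) and b).* Here $L^{n+1}=L^n+AL^n+\sum_{j\in K^n}\operatorname{Im}B_j$. The set $Y=F(\mathbb R^S\times\operatorname{int}\mathbb A)$ is nonempty and open in case a), and it is all of $\mathbb R^S$ in case b).

Let $e$ belong to $AL^n$, or to $\operatorname{Im}B_j$ with $j\in K^n$. By (17), for each $y\in Y$ we have $g(y+te)=g(y)$ for small $t$. So the derivative of $g$ along $e$ exists and vanishes on $Y$. It vanishes everywhere, by analyticity in case a) and because $Y=\mathbb R^S$ in case b). This gives the required invariance.

*Case c).* We use vector fields like those of discrete-time accessibility theory (Jakubczyk and Sontag, 1990). We also show by induction that, generically, $L^n=\operatorname{span}\{e_m:m\in I^n\}$, where the index sets $I^n$ depend only on $k$, the graph and the observation matrices. Start with $I^0=\emptyset$.

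Let $z$ list the state coordinates in $I^n$ and the action coordinates of the agents in $K^n$. Let $\xi$ list the other state coordinates, and freeze the other actions at $a^\circ$. Let $M$ be the set of components outside $I^n$ that have a parent in $z$, and put $I^{n+1}=I^n\cup M$. By (1),
$$L^{n+1}\subseteq\operatorname{span}\{e_m:m\in I^{n+1}\}.\tag{18}$$
If $M$ is empty, there is nothing more to prove.

Otherwise, let $E(\xi,z)$ consist of the components of $F$ outside $I^n$. Where the square matrix $D_\xi E$ is invertible, define
$$\mathcal D_i=\partial_{z_i}-\big((D_\xi E)^{-1}\partial_{z_i}E\big)\cdot\nabla_\xi,\qquad v_{i,t}=\mathcal D_i^{\,t}\,\partial_{z_i}E\quad(0\le t<S),$$
with $\mathcal D_i$ acting on each component. Then $\mathcal D_iE=0$, and the components of $v_{i,t}$ outside $M$ vanish identically. Consider the condition
$$\text{at }(x^\circ,a^\circ),\quad D_\xi E\text{ is invertible and the vectors }v_{i,t}\text{ span }\mathbb R^M.\tag{19}$$

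Suppose that (19) holds, and let $g$ be any analytic function that satisfies (17). We regard $g$ as a function of the coordinates outside $I^n$. Since $g(E(\xi,z))$ does not depend on $z$, we have $\nabla g(E)\cdot\partial_{z_i}E=0$. The operator $\mathcal D_i$ annihilates $\nabla g(E)$, so applying it repeatedly gives $\nabla g(E)\cdot v_{i,t}=0$.

Condition (19) persists near the base point, where $E$ is an open map. Hence $\partial_mg=0$ on an open set for all $m\in M$, and everywhere by analyticity. By (18), $g$ is $L^{n+1}$-invariant.

Every linear functional that vanishes on $L^{n+1}$ satisfies (17). By what we just proved, it vanishes on $e_m$ for all $m\in M$. So equality holds in (18), and the induction continues.

It remains to show that (19) is generic. Write $M=\{m_1,\dots,m_r\}$, with $r\le S$, and choose a parent $z_{i(l)}$ of each $m_l$. Consider the map
$$F_{m_l}=x(m_l)+\frac{(z_{i(l)}-z^\circ_{i(l)})^l}{l!},\qquad F_m=x(m)\quad(m\notin M),$$
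which respects the graph. For this map, $D_\xi E=I$, and $v_{i(l),\,l-1}=e_{m_l}$ at the base point. The determinant of these $r$ vectors in $\mathbb R^M$ is therefore nonzero.

For general $F$, multiply this determinant by a sufficiently high power of $\det D_\xi E$. The product is a nonzero polynomial in the Taylor coefficients of $F$ up to order $S$, divisible by $\det D_\xi E$. Its nonvanishing implies (19). The product of these polynomials over all $k$ and $n$ has the stated property. ∎
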